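\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\bf Rate of convergence of fractional powers\\ and the angle of analyticity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} Let the generator $A$ of a contraction semigroup be approximated by generators $A_h$ of contraction semigroups, for instance by matrices, with error $\omega$ on an invariant space of regular vectors. For Feller semigroups growing exponentially on this space, Kolokoltsov and Shishkina proved that the fractional powers of order $\alpha\in(0,1)$ converge at the rate $(\ln\frac1\omega)^{-\alpha}$. We prove, in any Banach space, the rate $(\ln\frac1\omega)^{-\alpha\beta}$, provided the resolvent of $A$ satisfies a sectorial bound for $|\arg z|<\beta\pi/2$, where $1\le\beta\le2$. No such bound is required of $A_h$. One can always take $\beta=1$, some $\beta>1$ for a bounded analytic semigroup, and $\beta=2$ for a self-adjoint one. This is one case of an estimate that covers general growth functions and all Bernstein functions of $-A$. For every $\beta$ and every log-concave growth function $c$ with $c(0)\ge4$, we construct Feller semigroups for which our order for fractional powers is attained. We apply the results to matrix approximations of the first and second derivatives with respect to a function.

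\section{Introduction}

Semigroups provide a common framework for fractional derivatives and for their discretizations. If $T_t=e^{tA}$ is a contraction $C_0$-semigroup on a Banach space $X$, then for $0<\alpha<1$ Balakrishnan's formula reads (see \cite{Bal,Yosida})
\begin{equation}\label{BF}
(-A)^\alpha f=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty t^{-\alpha-1}(f-T_tf)\,dt,\qquad f\in D(A).
\end{equation}
For $A=-d/dg$ it gives the fractional derivative with respect to a function $g$ \cite{SKM}. For a difference operator it gives a power of a matrix. Matrix forms of discrete fractional calculus go back to Podlubny \cite{Podlubny}.

Kolokoltsov and Shishkina \cite[Theorem 2]{KS} estimated how an approximation of $A$ affects \eqref{BF}. They consider Feller semigroups $T_t$, $T_t^h$ with generators $A$, $A_h$, a restriction map $\pi_h$, and a dense invariant normed subspace $B\subset D(A)$ such that $\pi_hB\subset D(A_h)$ and
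\begin{equation}\label{cons}
\|(A_h\pi_h-\pi_hA)u\|\le\omega\|u\|_B,\qquad u\in B,
\end{equation}
where $\omega=\omega(h)\to0$. They also assume $\|T_tu\|_B\le c(t)\|u\|_B$. Throughout the article we write
$$
\Delta_\alpha=\|((-A_h)^\alpha\pi_h-\pi_h(-A)^\alpha)f\|,\qquad L=\ln\frac1\omega .
$$
Their theorem states that, for $f\in B$,
\begin{equation}\label{old}
\Delta_\alpha=O(\omega^\alpha),\qquad \Delta_\alpha=O(\omega^{\frac{\alpha}{p+1}}),\qquad \Delta_\alpha=O(L^{-\alpha})
\end{equation}
when $c(t)$ is bounded by $M$, $M(1+t^p)$ and $Me^{mt}$, respectively. (We read the growth conditions of \cite{KS} as bounds on $c$, which is how their proof uses them.) The proof splits \eqref{BF} at a large time and applies the semigroup error estimate of \cite[Theorem 8.1.1]{Kol} up to that time.

A logarithmic rate of the same origin appears in the work of Sidorenko and Kolokoltsov \cite{SK} on time-fractional diffusions. Estimates for Bernstein functions of two generators are known when their difference is bounded \cite[Theorem 1]{Mirotin} or when they commute \cite{SSV}, \cite[Theorem 2]{Mirotin}. Growth on a space $B$ plays no role in those two cases.

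In this article we show that the exponent of the logarithm in \eqref{old} is governed by the sector in which the resolvent of the limit operator $A$ is controlled. Suppose that this sector is $|\arg z|<\beta\pi/2$, in the sense of condition \eqref{S} below; the value $\beta=1$ imposes no restriction. Let $\hat c$ be the Laplace transform of $c$. Our main result, presented in the fifth section, is the estimate
$$
\Delta_\alpha\le C\rho^\alpha,\qquad
\rho=\inf\Big\{\lambda\Big(\ln\frac1{\omega\hat c(\lambda)}\Big)^{-\beta}:\ \lambda>0,\ \omega\hat c(\lambda)\le e^{-1}\Big\},
$$
for $\|f\|\le1$ and $\|f\|_B\le1$. For exponential growth it gives $L^{-\alpha\beta}$. This improves the last rate in \eqref{old} for every bounded analytic semigroup $T_t$, and doubles the exponent in the self-adjoint case. For $c(t)=M\exp(mt^\gamma)$, $0<\gamma<1$, it gives $L^{-\alpha(\beta-1+1/\gamma)}$. For bounded and polynomial growth it returns the first two rates in \eqref{old}, and we show that these cannot be improved in general for any $\beta$. For a fixed $f$ in the closure of the range of $A$, each of these $O$-estimates becomes an $o$-estimate. Positivity is not used, and invariance of $B$ can be replaced by a resolvent estimate on the single vector $f$.

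The proof carries the smallness of the resolvent error from large to small values of the spectral parameter by the three lines theorem. Arguments of this kind are classical for ill-posed problems with analytic semigroups \cite{KP}, and the same dependence on an angle is familiar from polynomial approximation near a corner \cite{DS}. The step specific to our problem is the identity \eqref{key}, which allows us to continue only the resolvent of $A$. Thus the approximating semigroups need only be contractive.

The second section contains a matrix example in which $L^{-2\alpha}$ appears as a lower bound. The third section reduces the problem to resolvents, and the fourth proves the propagation of smallness. The fifth section gives the main estimate and extends it to semigroups, to Bernstein functions and, under consistency of the integer powers, to non-integer $\alpha>1$. The sixth section proves optimality of the order $\rho^\alpha$ for log-concave $c$ with $c(0)\ge4$. In the seventh section we return to matrix operators.

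\section{Illustrative example: three-band matrix}\label{SecEx}

Let $g$ be an increasing $C^2$-diffeomorphism of $(0,1)$ onto $\mathbb R$ such that
\begin{equation}\label{gcond}
|(1/g')'|\le m .
\end{equation}
The model case is $g(x)=\ln\frac{x}{1-x}$, with $m=1$. The flow $Y_s(x)=g^{-1}(g(x)+s)$ solves $\dot Y=1/g'(Y)$, so $\Lip(Y_s)\le e^{m|s|}$. It extends to $[0,1]$ with fixed end points. Let $Z_t$ be a centred Gaussian variable with variance $2t$, and put
$$
T_tu(x)=\E\,u(Y_{Z_t}(x)),\qquad u\in C([0,1]).
$$
This is the heat semigroup in the variable $g$. Its generator is $A=d^2/dg^2$, and $Au(0)=Au(1)=0$ for all $u\in D(A)$.

Let $n\ge4$, $h=1/n$, $x_k=kh$, $g_k=g(x_k)$ and $\pi_hu=(u(x_k))_{k=0}^n$. On $\mathbb C^{n+1}$ with the maximum norm define the three-band matrix
\begin{equation}\label{three}
(A_hv)_k=\frac{2}{g_{k+1}-g_{k-1}}\Big(\frac{v_{k+1}-v_k}{g_{k+1}-g_k}-\frac{v_k-v_{k-1}}{g_k-g_{k-1}}\Big),\qquad 2\le k\le n-2 .
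\end{equation}
In agreement with $g_0=-\infty$ and $g_n=+\infty$, the rows $k=0,1,n-1,n$ are zero. This matrix generates a Markov chain.

Let $B$ consist of all $u\in D(A)$ with $Au$ Lipschitz, and set $\|u\|_B=\|u\|+\Lip(Au)$. For $v=\pi_hu$ the divided difference \eqref{three} is a weighted average of $Au$ over $[x_{k-1},x_{k+1}]$. In the four zero rows we have $|Au(x_k)|\le h\Lip(Au)$. Hence \eqref{cons} holds with $\omega=h$. Since $AT_tu=T_tAu$ and $\E e^{m|Z_t|}\le2e^{m^2t}$,
\begin{equation}\label{exgrowth}
\|T_tu\|_B\le2e^{m^2t}\|u\|_B .
\end{equation}
So \eqref{old} gives $\Delta_\alpha=O((\ln n)^{-\alpha})$.

Now take the model case, $n\ge100$ and $f(x)=x=\frac12+\frac12\tanh\frac{g(x)}2$. The row $k=1$ is zero, so $((-A_h)^\alpha\pi_hf)_1=0$. For $y\le0$,
$$
\tanh(y+s)+\tanh(y-s)=\frac{2\sinh2y}{\cosh2y+\cosh2s}\ge2\tanh y ,
$$
and therefore $T_tf(h)\ge f(h)$ for all $t$. For $t\ge\ln^2n$ we have moreover
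$$
T_tf(h)-f(h)\ge\tfrac12\,\mathbb P(Z_t\ge\ln n)-h\ge\tfrac12\cdot0.23-0.01>\tfrac1{10}.
$$
Formula \eqref{BF} at the node $x_1=h$ yields
\begin{equation}\label{exlow}
\Delta_\alpha\ge\frac{(\ln n)^{-2\alpha}}{10\,\Gamma(1-\alpha)} .
\end{equation}
Thus the error is indeed logarithmic, but the two bounds have different exponents. We shall see that \eqref{exlow} has the correct one.

\section{Balakrishnan's formula and the resolvent defect}

From now on $T_t$ and $T_t^h$ are contraction $C_0$-semigroups on complex Banach spaces $X$ and $X_h$, with generators $A$ and $A_h$, and $\pi_h:X\to X_h$ is a linear contraction. Feller semigroups are taken on complex-valued functions. We write $R(z)=(z-A)^{-1}$ and $R_h(z)=(z-A_h)^{-1}$. The {\bf semigroup defect} and the {\bf resolvent defect} are
\begin{equation}\label{defects}
E_t=T_t^h\pi_h-\pi_hT_t,\qquad Q(\lambda)=\lambda\big(R_h(\lambda)\pi_h-\pi_hR(\lambda)\big)=\lambda\int_0^\infty e^{-\lambda t}E_t\,dt ,
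\end{equation}
where $\lambda>0$ and the integral converges strongly. Both have norm at most $2$.

Formula \eqref{BF} has the equivalent form (see \cite{Bal}, \cite[Chapter IX, \S11]{Yosida})
\begin{equation}\label{BR}
(-A)^\alpha f=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\mu^{\alpha-1}(I-\mu R(\mu))f\,d\mu .
\end{equation}
If $f\in D(A)$, $\pi_hf\in D(A_h)$ and $0<\alpha<1$, it follows that
\begin{equation}\label{DQ}
\Delta_\alpha=\frac{\sin\pi\alpha}{\pi}\Big\|\int_0^\infty\mu^{\alpha-1}Q(\mu)f\,d\mu\Big\| .
\end{equation}
We have $\int_0^\infty\mu^{\alpha-1}\min\{a,b/\mu\}\,d\mu=\frac{a^{1-\alpha}b^\alpha}{\alpha(1-\alpha)}$ and $\sin\pi\alpha\le4\alpha(1-\alpha)$. Hence
\begin{equation}\label{minmax}
\|Q(\mu)f\|\le\min\{a,b/\mu\}\ \text{ for all }\mu>0\quad\Longrightarrow\quad\Delta_\alpha\le\frac4\pi\,a^{1-\alpha}b^\alpha .
\end{equation}

A {\bf growth function} is a continuous non-decreasing function $c:[0,\infty)\to[1,\infty)$ such that $\hat c(\lambda)=\int_0^\infty e^{-\lambda t}c(t)\,dt$ is finite for some $\lambda$. The next lemma is standard; for its second part compare \cite[Theorem 8.1.1]{Kol}.

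\begin{lemma}\label{L1}
Let $B\subset D(A)$ be a real or complex linear subspace with a seminorm $\|\cdot\|_B$. Suppose that $\pi_hB\subset D(A_h)$ and that \eqref{cons} holds.
\begin{enumerate}
\item For all $f\in X$, $u\in B$ and $\lambda>0$,
$$
\|Q(\lambda)f\|\le2\|f-(\lambda-A)u\|+\omega\|u\|_B .
$$
\item If $T_tf\in B$ and $\|T_tf\|_B\le c(t)$ for all $t\ge0$, where $c$ is a growth function, then
\begin{equation}\label{H}
\|E_tf\|\le\omega\int_0^tc(s)\,ds,\qquad t\ge0 .
\end{equation}
In turn, \eqref{H} implies $\|Q(\lambda)f\|\le\omega\hat c(\lambda)$ for all $\lambda>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part follows from $Q(\lambda)(\lambda-A)u=\lambda R_h(\lambda)(A_h\pi_h-\pi_hA)u$ and $\|Q(\lambda)\|\le2$.

The function $s\mapsto T^h_{t-s}\pi_hT_sf$ is continuous on $[0,t]$. On $(0,t)$ it has the derivative $-T^h_{t-s}(A_h\pi_h-\pi_hA)T_sf$, whose norm is at most $\omega c(s)$. The mean value inequality gives \eqref{H}. The last assertion follows from \eqref{defects} and Fubini's theorem.
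\end{proof}

\section{Propagation of smallness of the resolvent defect}

Let $1\le\beta\le2$. We say that $A$ satisfies {\bf condition $(S_\beta)$} if the sector $\Sigma_\beta=\{z\ne0:|\arg z|<\beta\pi/2\}$ lies in its resolvent set and, for some $M_0\ge1$ and $N\ge0$,
\begin{equation}\label{S}
\|zR(z)\|\le M_0\Big(\cos\frac{\arg z}{\beta}\Big)^{-N},\qquad z\in\Sigma_\beta .
\end{equation}
The bound may blow up at the sides of the sector. This is what allows us to reach the end point $\beta=2$.

\begin{example}\label{Ex1}\normalfont
\begin{enumerate}
\item[(i)] Every generator of a contraction semigroup satisfies $(S_1)$ with $M_0=N=1$, since $\|R(z)\|\le1/\re z$.
\item[(ii)] If $T_t$ is bounded analytic of angle $\varphi\in(0,\pi/2]$, then $(S_\beta)$ holds with $N=0$ for each $\beta<1+2\varphi/\pi$ (see \cite[Section II.4]{EN}).
\item[(iii)] A self-adjoint $A\le0$ on a Hilbert space satisfies $(S_2)$ with $M_0=N=1$, since $|z+s|\ge|z|\cos\frac{\arg z}2$ for $s\ge0$.
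\item[(iv)] The operator $d^2/dg^2$ of Section \ref{SecEx} satisfies $(S_2)$ in the sup-norm with $M_0=N=1$. Indeed, in the variable $g$ its resolvent is the convolution with $e^{-\sqrt z|y|}/(2\sqrt z)$.
\end{enumerate}
\end{example}

\begin{lemma}\label{L2}
For $0<\mu\le s$,
\begin{equation}\label{key}
Q(\mu)(\mu-A)R(s)=\Big[\frac\mu sI+\Big(1-\frac\mu s\Big)\mu R_h(\mu)\Big]Q(s),
\end{equation}
and the operator in square brackets is a contraction.
\end{lemma}

\begin{proof}
We use $(\mu-A)R(s)=I-(s-\mu)R(s)$ on the left, and the resolvent identity for $R_h$ on the right. Both sides become
$$
\mu\big[R_h(\mu)\pi_h-\pi_hR(s)-(s-\mu)R_h(\mu)\pi_hR(s)\big].
$$
The bracket in \eqref{key} is a convex combination of two contractions.
\end{proof}

On the left of \eqref{key} the variable $s$ enters only through the resolvent of $A$. We can therefore continue this side analytically without any further information on $A_h$.

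\begin{lemma}\label{L3}
Let $A$ satisfy $(S_\beta)$, and let $\|f\|\le1$, $0<\mu\le\lambda$ and $\ell\ge0$. Suppose that $\|Q(s)f\|\le e^{-\ell}$ for all $s\ge\lambda$. Put
$$
G(z)=Q(\mu)(\mu-A)R(z)f,\qquad z\in\Sigma_\beta,
$$
so that $G(\mu)=Q(\mu)f$. Then for $\re w\ge1$
\begin{equation}\label{prop}
\|G(\mu w^\beta)\|\le12M_0(2|w|)^N\exp\Big(-\frac{\cos\arg w}{2\pi}\,\ell\Big(\frac\mu\lambda\Big)^{1/\beta}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=\mu w^\beta$ with $\re w\ge\frac12$. Then $\mu/|z|\le4$ and $\cos\frac{\arg z}\beta=\frac{\re w}{|w|}\ge\frac1{2|w|}$. Consequently
$$
\|G(z)\|\le2\|I+(\mu-z)R(z)\|\le2\big(1+5M_0(2|w|)^N\big)\le12M_0(2|w|)^N .
$$
The function
$$
H(w)=\frac{G(\mu w^\beta)}{12M_0(2w)^N}
$$
is thus holomorphic for $\re w>0$, and $\|H(w)\|\le1$ for $\re w\ge\frac12$. By Lemma \ref{L2}, $\|H(w)\|\le e^{-\ell}$ for real $w\ge w_0$, where $w_0=(\lambda/\mu)^{1/\beta}\ge1$.

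We substitute
$$
w=\tfrac12+(w_0-\tfrac12)\zeta,\qquad \zeta=\sin(\sigma+iy),\qquad 0\le\sigma\le\frac\pi2,\quad y\in\mathbb R .
$$
This maps the closed strip onto the half-plane $\re w\ge\frac12$, and the line $\sigma=\pi/2$ onto the ray $[w_0,\infty)$. Hadamard's three lines theorem gives
$$
\|H(w)\|\le e^{-2\ell\sigma/\pi}.
$$
It remains to bound $\sigma$ from below. We have $\re\zeta=\sin\sigma\cosh y$ and $|\zeta|^2\ge\sinh^2y$. Hence, for $\re w\ge1$,
$$
\sigma\ge\frac{\re\zeta}{\sqrt{1+|\zeta|^2}}=\frac{\re w-\frac12}{\sqrt{(w_0-\frac12)^2+|w-\frac12|^2}}\ge\frac{\re w}{2(w_0+|w|)}\ge\frac{\re w}{4w_0|w|},
$$
which proves \eqref{prop}.
\end{proof}

\section{Rate of convergence: dependence on the sector}

Let $r:(0,\infty)\to(0,\infty]$ be a function, not identically infinite, such that
\begin{equation}\label{profile}
\lambda r(\lambda)\ \text{ is non-increasing and }\ \lambda r(\lambda)\ge1 .
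\end{equation}
For a growth function $c$ we may take $r=\hat c$, because $\lambda\hat c(\lambda)=\int_0^\infty e^{-s}c(s/\lambda)\,ds$. We call $\lambda>0$ {\bf admissible} if $\omega r(\lambda)\le e^{-1}$. For admissible $\lambda$ we put
\begin{equation}\label{rho}
\ell=\ell(\lambda)=\ln\frac1{\omega r(\lambda)}\ge1,\qquad\rho_\lambda=\lambda\ell^{-\beta},\qquad\text{and}\qquad\rho=\inf_{\lambda\text{ admissible}}\rho_\lambda .
\end{equation}
All large $\lambda$ are admissible, and $\rho\to0$ as $\omega\to0$. Since $\lambda\ge\omega e^\ell$ and $\ell^\beta\le e^\ell$, we also have $\rho\ge\omega$.

\begin{theorem}\label{T1}
Let $A$ satisfy $(S_\beta)$. Let $f\in D(A)$, $\pi_hf\in D(A_h)$, $\|f\|\le1$ and
\begin{equation}\label{HQ}
\|Q(\lambda)f\|\le\omega r(\lambda),\qquad\lambda>0,
\end{equation}
with $r$ as in \eqref{profile}. Put $K=264\cdot2^NM_0$. Then
\begin{enumerate}
\item $\|Q(\mu)f\|\le K\rho/\mu$ for all $\mu>0$;
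\item for all $\alpha\in(0,1)$
$$
\|((-A_h)^\alpha\pi_h-\pi_h(-A)^\alpha)f\|\le3(K\rho)^\alpha ;
$$
\item if $f$ and $r$ do not depend on $h$, and $f$ lies in the closure of the range of $A$, then $\Delta_\alpha=o(\rho^\alpha)$ as $\omega\to0$ for each $\alpha\in(0,1)$.
\end{enumerate}
In particular, these conclusions hold with $r=\hat c$ if $(S_\beta)$ holds, $\|f\|\le1$, and $f$ satisfies the assumptions of part 2 of Lemma \ref{L1}.
\end{theorem}

\begin{proof}
Fix an admissible $\lambda$. For $\mu\ge\lambda$, conditions \eqref{profile} and \eqref{HQ} give
\begin{equation}\label{large}
\|Q(\mu)f\|\le\frac\lambda\mu\,e^{-\ell}\le\frac{\rho_\lambda}\mu .
\end{equation}
In particular, Lemma \ref{L3} applies. For $\mu\le\lambda$ we take $w=1$ in it and obtain
\begin{equation}\label{small}
\|Q(\mu)f\|\le12\cdot2^NM_0\exp\Big(-\frac1{2\pi}\Big(\frac\mu{\rho_\lambda}\Big)^{1/\beta}\Big).
\end{equation}
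Since $y^\beta e^{-y/(2\pi)}\le(2\pi\beta/e)^\beta<22$ for $y>0$, the right side is at most $K\rho_\lambda/\mu$. Taking the infimum over $\lambda$ proves the first assertion. The second follows from \eqref{minmax} with $a=2$ and $b=K\rho$.

For the third assertion let now $\lambda=\sqrt\rho$. If $\mu\le\lambda$, we write $f=(\mu-A)R(\lambda)f+(\lambda-\mu)R(\lambda)f$. Lemma \ref{L2} and the first assertion give
$$
\|Q(\mu)f\|\le\|Q(\lambda)f\|+2\|\lambda R(\lambda)f\|\le a,\qquad a=K\sqrt\rho+2\|\lambda R(\lambda)f\| .
$$
For $\mu\ge\lambda$ the bound $\|Q(\mu)f\|\le a$ follows directly from the first assertion. Since $\|\lambda R(\lambda)Au\|\le2\lambda\|u\|$ and $\|\lambda R(\lambda)\|\le1$, the assumption on $f$ implies $a\to0$. It remains to apply \eqref{minmax} with this $a$ and $b=K\rho$.
\end{proof}

We now compute $\rho$ for the usual growth functions. The symbol $\asymp$ denotes two-sided bounds for small $\omega$, with constants independent of $\omega$.

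\begin{corollary}\label{C1}
Let the assumptions of Theorem \ref{T1} hold with $r=\hat c$, and let $M\ge1$ and $0<\alpha<1$.
\begin{enumerate}
\item If $c(t)=M(1+t)^p$, $p\ge0$, then $\rho\asymp\omega^{1/(p+1)}$ and $\Delta_\alpha=O(\omega^{\alpha/(p+1)})$.
\item If $c(t)=M\exp(mt^\gamma)$, $m>0$, $0<\gamma\le1$, then $\rho\asymp L^{1-\beta-1/\gamma}$ and $\Delta_\alpha=O(L^{-\alpha(\beta-1+1/\gamma)})$. In particular, for $c(t)=Me^{mt}$ and small $\omega$,
$$
\Delta_\alpha\le C\Big(\ln\frac1\omega\Big)^{-\alpha\beta},\qquad C=C(M_0,N,m).
$$
\end{enumerate}
\end{corollary}

\begin{proof}
1. For $\lambda\le1$ we have $\hat c(\lambda)\le C\lambda^{-p-1}$. So $\lambda=(eC\omega)^{1/(p+1)}$ is admissible for small $\omega$, and $\rho\le\lambda$. Conversely, $\hat c(\lambda)\ge\Gamma(p+1)\lambda^{-p-1}$, so every admissible $\lambda$ satisfies $\lambda\ge(\Gamma(p+1)\omega e^\ell)^{1/(p+1)}$. The lower bound follows because $\inf_{\ell\ge1}e^{\ell/(p+1)}\ell^{-\beta}>0$.

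2. Let $t_1=(L/(2m))^{1/\gamma}$ and $\lambda=L/t_1$. Considering $t\le t_1$ and $t\ge t_1$ separately, we get $mt^\gamma\le(L+\lambda t)/2$. Hence $\omega\hat c(\lambda)\le2M\lambda^{-1}e^{-L/2}$, and for small $\omega$ this $\lambda$ is admissible, with
\begin{equation}\label{choice}
\ell\ge L/3,\qquad\rho_\lambda\le9(2m)^{1/\gamma}L^{1-\beta-1/\gamma}.
\end{equation}

For the lower bound let $t_2=(2L/m)^{1/\gamma}$ and $\lambda_-=L/(2t_2)$. Since $c$ is non-decreasing,
$$
\omega\hat c(\lambda)\ge\omega c(t_2)\lambda^{-1}e^{-\lambda t_2}\ge\lambda^{-1}e^{L-\lambda t_2}.
$$
Thus, for small $\omega$, every admissible $\lambda$ satisfies $\lambda\ge\lambda_-\ge e^2\omega$. Moreover $\ell\le\ln(\lambda/\omega)$, and $\lambda\ln^{-\beta}(\lambda/\omega)$ increases for $\lambda\ge e^2\omega$. Therefore $\rho\ge\lambda_-\ln^{-\beta}(\lambda_-/\omega)\ge\lambda_-(2L)^{-\beta}$.
\end{proof}

For $\beta=1$ the corollary contains all three estimates \eqref{old}.

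The number $\rho$ also controls the semigroups themselves. Recall (see \cite{SSV}) that a Bernstein function has the form
$$
\psi(z)=k_0+k_1z+\int_0^\infty(1-e^{-zt})\,\nu(dt),
$$
where $k_0,k_1\ge0$ and $\nu$ is a positive measure integrating $\min\{1,t\}$. For $f\in D(A)$ one has
$$
\psi(-A)f=k_0f-k_1Af+\int_0^\infty(f-T_tf)\,\nu(dt).
$$

\begin{theorem}\label{T2}
Let $A$ satisfy $(S_\beta)$. Let $f\in D(A)$, $\pi_hf\in D(A_h)$, $\|f\|\le1$, and let \eqref{H} hold with a growth function $c$. Define $\rho$ by \eqref{rho} with $r=\hat c$. Then there is $C=C(\beta,M_0,N)$ such that
\begin{enumerate}
\item $\|(T_t^h\pi_h-\pi_hT_t)f\|\le C\rho t$ for all $t\ge0$;
\item $\|(\psi(-A_h)\pi_h-\pi_h\psi(-A))f\|\le C\psi(\rho)$ for every Bernstein function $\psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the first assertion with $\rho_\lambda$ in place of $\rho$, for each admissible $\lambda$. From $c(t)\le\lambda\hat c(\lambda)e^{\lambda t}$ and \eqref{H} we get
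\begin{equation}\label{short}
\|E_tf\|\le\lambda te^{\lambda t-\ell}.
\end{equation}
Let $\beta=1$. For $t\le\ell/(2\lambda)$ the right side is at most $\lambda te^{-\ell/2}\le\rho_\lambda t$. For larger $t$ we have $\|E_tf\|\le2\le4\rho_\lambda t$.

Let $\beta>1$. For $t\le1/\lambda$, \eqref{short} gives $\|E_tf\|\le e\rho_\lambda t$. We claim that
\begin{equation}\label{block}
\|E_bT_af\|\le C\rho_\lambda a,\qquad a\ge1/\lambda,\quad0\le b\le a .
\end{equation}
The identity $E_{a+b}=T_b^hE_a+E_bT_a$ then gives $\|E_{a+b}f\|\le\|E_af\|+C\rho_\lambda a$. Applying this with $a=2^j/\lambda<t$, $j=0,1,\dots$, and summing the geometric progression, we obtain the first assertion.

To prove \eqref{block} we use the elliptic projection, a device due to Wheeler \cite{Wheeler}. Put $\mu=1/a\le\lambda$, and define on $D(A)$
$$
P=R_h(\mu)\pi_h(\mu-A),\qquad S=P-\pi_h=\mu^{-1}Q(\mu)(\mu-A).
$$
Then $A_hP=\pi_hA+\mu S$, so $A_hP-PA=S(\mu-A)$ on $D(A^2)$. As $\beta>1$, the semigroup $T_t$ is analytic, and $u=T_af$ lies in $D(A^2)$. Differentiating $T^h_{b-s}PT_su$ in $s$ and integrating over $[0,b]$, we find
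$$
E_bu=ST_bu-T_b^hSu+\int_0^bT^h_{b-s}S(\mu-A)T_su\,ds .
$$
Therefore
\begin{equation}\label{ritz}
\|E_bT_af\|\le3\max_{k=0,1}\ \sup_{a\le s\le2a}\|S(I-aA)^kT_sf\| .
\end{equation}

Let $\theta=(1+\beta)\pi/4\in(\pi/2,\beta\pi/2)$ and $\delta=\cos(\theta/\beta)>0$. Let the contour $\mathcal C$, oriented upwards, consist of the rays $\arg\zeta=\pm\theta$, $|\zeta|\ge\delta^{-\beta}$, and the arc $|\zeta|=\delta^{-\beta}$, $|\arg\zeta|\le\theta$. The contour integral representation of an analytic semigroup \cite[Section II.4]{EN}, taken over $\mu\mathcal C$, converges in the graph norm of $A$. Also $SR(z)f=\mu^{-1}G(z)$, with $G$ as in Lemma \ref{L3}. Hence
$$
S(I-aA)^kT_sf=\frac1{2\pi i}\int_{\mathcal C}e^{\zeta s/a}(1-\zeta)^kG(\mu\zeta)\,d\zeta .
$$
Lemma \ref{L3} applies by Lemma \ref{L1} and \eqref{large}. For $\zeta\in\mathcal C$ the point $w=\zeta^{1/\beta}$ satisfies $\cos\arg w\ge\delta$ and $\re w\ge1$. So
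$$
\|G(\mu\zeta)\|\le C|\zeta|^{N/\beta}\exp\Big(-\frac\delta{2\pi}(\rho_\lambda a)^{-1/\beta}\Big)\le C'|\zeta|^{N/\beta}\rho_\lambda a .
$$
The factor $e^{\zeta s/a}$ decays exponentially on the rays, uniformly in $s/a\in[1,2]$. Thus \eqref{ritz} implies \eqref{block}.

Finally, $\|(A_h\pi_h-\pi_hA)f\|=\lim_{t\to0}\|E_tf\|/t\le C\rho$, and $\|E_tf\|\le\min\{2,C\rho t\}\le C'(1-e^{-\rho t})$. Substituting these bounds into the formulas for $\psi(-A)$ and $\psi(-A_h)$ proves the second assertion.
\end{proof}

\begin{remark}\normalfont
For $c(t)=Me^{mt}$ the estimate \eqref{H} is informative only up to times of order $L$. Under $(S_\beta)$, Theorem \ref{T2} gives uniform convergence on every time interval $[0,t(h)]$ with $t(h)=o(L^\beta)$.
\end{remark}

For $k<\alpha<k+1$, $k\in\mathbb N$, and $f\in D(A^{k+1})$ one has $(-A)^\alpha f=(-A)^{\alpha-k}(-A)^kf$. To treat these orders we assume that the integer powers are also approximated on $f$.

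\begin{theorem}\label{T3}
Let $A$ satisfy $(S_\beta)$, and let $k<\alpha<k+1$, $k\in\mathbb N$. Let $f\in D(A^{k+1})$, $\pi_hf\in D(A_h^{k+1})$ and $\|f\|\le1$. Suppose that both $f$ and $A^kf$ satisfy the assumptions of part 2 of Lemma \ref{L1}, and that
$$
\|(A_h^j\pi_h-\pi_hA^j)f\|\le\omega,\qquad j=1,\dots,k+1 .
$$
Then, as $\omega\to0$,
\begin{enumerate}
\item for $c(t)=M(1+t)^p$, $p\ge0$, we have $\Delta_\alpha=O(\omega^{\min\{1,\alpha/(p+1)\}})$ if $\alpha\ne p+1$, and $\Delta_\alpha=O(\omega L)$ if $\alpha=p+1$;
\item for $c(t)=M\exp(mt^\gamma)$, $m>0$, $0<\gamma\le1$, we have $\Delta_\alpha=O(L^{-\alpha(\beta-1+1/\gamma)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $e_j=(A_h^j\pi_h-\pi_hA^j)f$. By \eqref{BR},
\begin{equation}\label{DF}
\Delta_\alpha=\frac{|\sin\pi\alpha|}\pi\Big\|\int_0^\infty\mu^{\alpha-k-1}F(\mu)\,d\mu\Big\|,
\end{equation}
where $F(\mu)=(I-\mu R_h(\mu))A_h^k\pi_hf-\pi_h(I-\mu R(\mu))A^kf$. The identity $(I-\mu R(\mu))A^k=\sum_{j=0}^k\mu^{k-j}A^j-\mu^{k+1}R(\mu)$, and the same identity for $A_h$, give
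\begin{equation}\label{F1}
F(\mu)=\sum_{j=1}^k\mu^{k-j}e_j-\mu^kQ(\mu)f .
\end{equation}
We also have
$$
F(\mu)=-R_h(\mu)A_he_k-Q(\mu)A^kf,\qquad A_he_k=e_{k+1}-(A_h\pi_h-\pi_hA)A^kf .
$$
Fix $\lambda_1$ with $\hat c(\lambda_1)<\infty$. By the last two formulas and Lemma \ref{L1}, $\|F(\mu)\|\le C\omega/\mu$ for $\mu\ge\lambda_1$. Using \eqref{F1} for $\mu\le\lambda_1$, we arrive at
$$
\Delta_\alpha\le C\omega+\int_0^{\lambda_1}\mu^{\alpha-1}\|Q(\mu)f\|\,d\mu .
$$
In the first case we insert $\|Q(\mu)f\|\le\min\{2,C\omega\mu^{-p-1}\}$ and integrate. In the second case we take $\lambda$ as in \eqref{choice}. The range $\mu\le\lambda$ contributes $O(\rho_\lambda^\alpha)$ by \eqref{small}, and the rest contributes $O(\omega^{1/3})$ by \eqref{large}.
\end{proof}

\section{Optimality of the rate: stable processes}

We now show that the order $\rho^\alpha$ is attained within the Feller setting of \cite{KS}, with one fixed limit semigroup and one fixed function $f$.

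\begin{theorem}\label{T4}
Let $1\le\beta\le2$, and let $c$ be a growth function with $\ln c$ concave and $c(0)\ge4$. Define $\rho$ by \eqref{rho} with $r=\hat c$. There exist a Feller semigroup $T_t$ satisfying $(S_\beta)$, a dense invariant normed subspace $B\subset D(A)$ with
$$
\|u\|\le\|u\|_B,\qquad\|T_tu\|_B\le c(t)\|u\|_B,
$$
and a function $f$ with $A^jf\in B$ for all $j\ge0$, having the following property. For every sufficiently small $\omega$ there is a Feller generator $A_h$ on the same space such that, with $\pi_h=I$,
\begin{enumerate}
\item \eqref{cons} holds, and $A_h^jf=A^jf$ for all $j$;
\item $\Delta_\alpha\ge c_*\rho^\alpha$ for every non-integer $\alpha>0$, where $c_*=c_*(\alpha,\beta)>0$;
\item $\sup_{t\le t_0/\rho}\|E_tf\|\ge c_0$, where $t_0,c_0>0$ depend only on $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1. The semigroup.} Let $Z_t$ be the stable L\'evy process without negative jumps, starting from $0$, with
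$$
\E e^{-kZ_t}=e^{tk^\beta},\qquad\re k\ge0 .
$$
For $\beta=1$ this is $Z_t=-t$, and for $\beta=2$ it is a Brownian motion. For $a>0$ the passage time $\tau_a=\inf\{t:Z_t\le-a\}$ is almost surely finite, and (see \cite[Chapter VII, Theorem 1]{Bertoin})
\begin{equation}\label{pass}
Z_{\tau_a}=-a,\qquad\E e^{-\mu\tau_a}=e^{-a\mu^{1/\beta}} .
\end{equation}
By scaling, $p_0=\mathbb P(Z_t\le0)$ does not depend on $t>0$. It is positive because $\E e^{-Z_1}>1$.

Let $\Omega=[-\infty,\infty)$, which is homeomorphic to $[0,\infty)$. Then $X=C_\infty(\Omega)$ consists of the continuous functions on $\mathbb R$ with a finite limit at $-\infty$ and zero limit at $+\infty$. The formula $T_tu(x)=\E u(x+Z_t)$ defines a Feller semigroup on $X$.

Let $\mathcal D$ be the dense subspace of smooth $u\in X$ which vanish for large $x$ and have all derivatives in $X$. On $\mathcal D$ the generator is $Au=-u'$ for $\beta=1$, $Au=u''$ for $\beta=2$, and
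$$
Au(x)=\frac1{\Gamma(-\beta)}\int_0^\infty\big(u(x+y)-u(x)-yu'(x)\big)\frac{dy}{y^{1+\beta}}\qquad\text{for }1<\beta<2 .
$$
So $A\mathcal D\subset\mathcal D$, and if $u\in\mathcal D$ vanishes on $[0,\infty)$, then so does $Au$. We fix $f\in\mathcal D$ with $0\le f\le1$, $f=1$ on $(-\infty,-1]$ and $f=0$ on $[0,\infty)$.

{\bf Step 2. Condition $(S_\beta)$.} Let $z\in\Sigma_\beta$ and $\delta=\cos\frac{\arg z}\beta$. For real $\xi\ne0$ the angle between $z$ and $(-i\xi)^\beta$ is at least $\beta\pi/2-|\arg z|\ge\delta$. Hence
$$
|z-(-i\xi)^\beta|\ge\frac\delta\pi\,(|z|+|\xi|^\beta).
$$
Put $\varphi_z(\xi)=(z-(-i\xi)^\beta)^{-1}$. It follows that $z\mapsto\varphi_z$ is holomorphic with values in the Sobolev space $H^1(\mathbb R)$, and that $\|\varphi_z\|_{H^1}\le C\delta^{-2}$ for $|z|=1$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $\varphi_z(\xi)=\int e^{i\xi y}k_z(y)\,dy$ with $\|k_z\|_{L^1}\le C\|\varphi_z\|_{H^1}$. Scaling gives
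$$
\|k_z\|_{L^1}\le C|z|^{-1}\delta^{-2},\qquad z\in\Sigma_\beta .
$$
The operators $\tilde R(z)u(x)=\int u(x+y)k_z(y)\,dy$ depend holomorphically on $z$. Comparing Fourier transforms shows that $\tilde R(z)=R(z)$ for $z>0$. The identities
$$
\tilde R(z)-R(1)=(1-z)R(1)\tilde R(z)=(1-z)\tilde R(z)R(1)
$$
therefore extend to $\Sigma_\beta$, and they mean that $\tilde R(z)=(z-A)^{-1}$. Thus $(S_\beta)$ holds with $N=2$.

{\bf Step 3. The space $B$.} Write $x_\pm=\max\{\pm x,0\}$ and put
$$
W(x)=\inf_{\lambda>0}\lambda\hat c(2\lambda)\exp(\lambda^{1/\beta}x_+),\qquad\|u\|_B=\sup_xW(x)|u(x)| .
$$
Let $B=\{u\in D(A):\|u\|_B<\infty\}$. The function $W$ is finite and non-decreasing, and $W\ge W(0)=c(0)/2\ge2$. In particular, $\mathcal D\subset B$ and $\|u\|\le\|u\|_B$.

On $[0,\infty)$ the function $\ln W$ is concave, being an infimum of affine functions. Since $x_+\le(x+y)_++y_-$, this implies
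$$
W(x)\le\frac{W(x+y)W(y_-)}{W(0)}\le\frac12\,W(x+y)W(y_-).
$$
Also $\E\exp(\lambda^{1/\beta}(Z_t)_-)\le1+e^{\lambda t}\le2e^{\lambda t}$. Consequently
$$
\|T_tu\|_B\le\tfrac12\,\E W((Z_t)_-)\,\|u\|_B\le\inf_{\lambda>0}\big(\lambda\hat c(2\lambda)e^{\lambda t}\big)\,\|u\|_B .
$$
Fix $t>0$. By concavity of $\ln c$ there is $q\ge0$ with $c(s)\le c(t)e^{q(s-t)}$ for all $s\ge0$. For $\lambda>q$ this gives $\lambda\hat c(2\lambda)e^{\lambda t}\le c(t)e^{(\lambda-q)t}$. Letting $\lambda\downarrow q$, we get $\|T_tu\|_B\le c(t)\|u\|_B$.

{\bf Step 4. The approximation.} Let $\omega$ be so small that $\rho\le2$, and put $x_*=(2/\rho)^{1/\beta}\ge1$. Then
$$
\omega W(x_*)=\frac12\inf_{s>0}s\,\omega\hat c(s)\exp\big((s/\rho)^{1/\beta}\big).
$$
For $s\ge\rho$ we have $\omega\hat c(s)\ge\exp(-(s/\rho)^{1/\beta})$. Indeed, for admissible $s$ this is the inequality $\rho_s\ge\rho$, and otherwise $\omega\hat c(s)>e^{-1}$. For $s<\rho$ we then have $s\,\omega\hat c(s)\ge\rho\,\omega\hat c(\rho)\ge\rho/e$. Hence
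$$
\omega W(x_*)\ge\frac\rho{2e}>\frac\rho6 .
$$
Choose a continuous function $V$ with $0\le V\le\rho/6$, $V=0$ for $x\le x_*$ and $V=\rho/6$ for $x\ge2x_*$. The operator $A_h=A-V$ generates the Feller semigroup
$$
T_t^hu(x)=\E\Big[\exp\Big(-\int_0^tV(x+Z_s)\,ds\Big)u(x+Z_t)\Big].
$$
Since $V\le\omega W$, condition \eqref{cons} holds. Since $VA^jf=0$ for all $j$, we have $A_h^jf=A^jf$. This proves the first assertion.

{\bf Step 5. The lower bound.} Start the process at $3x_*$. Until it reaches $2x_*$ it stays in the region where $f=0$ and $V=\rho/6$. The strong Markov property, \eqref{pass} and the inequality $R_h(\mu)f\le R(\mu)f$ give
\begin{align*}
R(\mu)f(3x_*)&=e^{-x_*\mu^{1/\beta}}R(\mu)f(2x_*),\\
R_h(\mu)f(3x_*)&\le e^{-x_*(\mu+\rho/6)^{1/\beta}}R(\mu)f(2x_*).
\end{align*}
In the same way,
$$
\mu R(\mu)f(2x_*)\ge e^{-(2x_*+1)\mu^{1/\beta}}\mu R(\mu)f(-1)\ge p_0e^{-3x_*\mu^{1/\beta}} .
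$$
With $\mu=\rho s$ we obtain
$$
-Q(\rho s)f(3x_*)\ge\Phi(s):=p_0e^{-3(2s)^{1/\beta}}\Big(e^{-(2s)^{1/\beta}}-e^{-(2s+1/3)^{1/\beta}}\Big)>0 .
$$
For $\alpha<1$ we use \eqref{DQ}. For $\alpha>1$ we use \eqref{DF} and \eqref{F1}, in which all $e_j$ vanish. In both cases
$$
\Delta_\alpha\ge\rho^\alpha\,\frac{|\sin\pi\alpha|}\pi\int_0^\infty s^{\alpha-1}\Phi(s)\,ds ,
$$
which is the second assertion. Finally, \eqref{defects} gives, for any $t_0>0$,
$$
\Phi(1)\le\|Q(\rho)f\|\le\sup_{t\le t_0/\rho}\|E_tf\|+2e^{-t_0}.
$$
The third assertion follows with $t_0=\ln(4/\Phi(1))$ and $c_0=\Phi(1)/2$.
\end{proof}

\begin{remark}\normalfont
A constant multiple of $f$ satisfies the normalizations of the fifth section. The growth functions of Corollary \ref{C1} are log-concave. Hence, for each $\beta\in[1,2]$, none of the orders in Corollary \ref{C1} or in part 2 of Theorem \ref{T3} can be improved under the stated assumptions. The case $\beta=1$ shows that the three rates \eqref{old} are optimal under the assumptions of \cite{KS} alone. A better rate therefore requires some further information, such as $(S_\beta)$ with $\beta>1$.
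\end{remark}

\section{Convergence of matrix operators: derivatives with respect to a function}

We first close the gap left in Section \ref{SecEx}.

\begin{theorem}\label{T5}
Let $g$ be an increasing $C^2$-diffeomorphism of $(0,1)$ onto $\mathbb R$ satisfying \eqref{gcond}. Let $A=d^2/dg^2$, let $A_h$ be the matrix \eqref{three}, and let $0<\alpha<1$. Then, for all sufficiently large $n$ and all $f\in D(A)$ with $Af$ Lipschitz,
$$
\Delta_\alpha\le C(m)\big(\|f\|+\Lip(Af)\big)(\ln n)^{-2\alpha}.
$$
For $g(x)=\ln\frac x{1-x}$ and $f(x)=x$ we have $\Delta_\alpha\asymp(\ln n)^{-2\alpha}$.
\end{theorem}

\begin{proof}
By homogeneity we may assume $\|f\|_B=1$. In Section \ref{SecEx} we verified \eqref{cons} with $\omega=1/n$, and the growth bound \eqref{exgrowth}. Condition $(S_2)$ holds by Example \ref{Ex1}(iv). The upper bound follows from Lemma \ref{L1} and Corollary \ref{C1} with $\beta=2$. The lower bound is \eqref{exlow}.
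\end{proof}

The resolvent defect is also useful for the two-band matrices of \cite{KS}, although the limit semigroup there is not analytic. Let $g$ be continuous and strictly increasing on $[a,b]$. For an arbitrary partition $a=x_0<x_1<\dots<x_n=b$ put $g_k=g(x_k)$, $\pi_hu=(u(x_k))_{k=1}^n$ and
$$
(\mathcal A_nv)_k=\frac{v_k-v_{k-1}}{g_k-g_{k-1}},\quad k=1,\dots,n,\quad v_0=0,\qquad\eta=\max_k(g_k-g_{k-1}).
$$
Up to the order of the indices, $\mathcal A_n$ is the matrix studied in \cite{KS}. The operator $A_h=-\mathcal A_n$ generates a contraction semigroup in the maximum norm. The operator $A=-d/dg$ generates the shift semigroup, in the variable $g$, on $X=\{u\in C([a,b]):u(a)=0\}$. We write $f'_g$ and $f''_g$ for derivatives with respect to $g$.

\begin{theorem}\label{T6}
Let $f$, $f'_g$ and $f''_g$ be continuous on $[a,b]$ and vanish at $a$. Then for $0<\alpha<1$
$$
\Big\|\mathcal A_n^\alpha\pi_hf-\pi_h\Big(\frac d{dg}\Big)^\alpha f\Big\|\le\frac4\pi\,\eta\,\|f'_g\|^{1-\alpha}\|f''_g\|^\alpha .
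$$
\end{theorem}

\begin{proof}
Take $B=D(A^2)$ and $\|u\|_B=\|A^2u\|$. By Taylor's formula in the variable $g$, \eqref{cons} holds with $\omega=\eta/2$. Part 1 of Lemma \ref{L1} with $u=R(\mu)f$ gives
$$
\|Q(\mu)f\|\le\frac\eta2\|A^2R(\mu)f\|\le\frac\eta2\min\Big\{2\|Af\|,\frac{\|A^2f\|}\mu\Big\}.
$$
Now apply \eqref{minmax}.
\end{proof}

\begin{remark}\normalfont
For Lipschitz $g$ and a uniform step $h$, Theorem \ref{T6} gives $O(h)$, whereas the rates in \cite[Theorem 5]{KS} are at best $O(h^\alpha)$. We do not claim the first order itself as new. It is known for Gr\"unwald differences (see, for example, \cite{BKS}). On non-uniform grids the powers of $\mathcal A_n$ are the generalized convolution quadrature of \cite{LS} based on the implicit Euler method. First-order estimates for that method were proved in \cite{LS} for sufficiently smooth data, and in \cite{GL} for fractional integrals of data of low regularity.
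\end{remark}

\section{Conclusion}

Under condition $(S_\beta)$, the error of approximation of fractional powers is controlled by one number $\rho$. It is built from the consistency error, the growth of the limit semigroup on regular vectors, and the opening of the sector. The powers of order $\alpha\in(0,1)$ converge at the rate $\rho^\alpha$, and the semigroups converge on time intervals of length $o(1/\rho)$. Both statements are optimal for log-concave growth functions with $c(0)\ge4$. For exponential growth the rate is $(\ln\frac1\omega)^{-\alpha\beta}$, and for $\beta=2$ it is attained by a three-band matrix on a uniform grid. We have not determined the best constants, and we have not considered negative powers.

\end{document}
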